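\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\PH}{\mathsf{PH}}

\title{On the Time--Sample Tradeoff of Replicable Hypothesis Testers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tester is \emph{$\rho$-replicable} when two runs that share their random seed, but not their data, disagree with probability at most $\rho$. Any tester that uses $s$ samples can be made replicable with $O(s/\rho^2)$ samples by treating its verdict as a coin flip. Yet for uniformity, closeness and independence, an overhead of about $1/\rho$ is enough. We ask what it takes to beat the coin reduction for an \emph{arbitrary} property of distributions on $[n]$. The answer is running time: saving a factor of $j$ in samples costs time $n^{\Theta(j^2)}$.

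For every $j\le 1/(\rho\sqrt{\ln n})$, we turn any tester for distance $\eps$ into a $\rho$-replicable tester for distance $2\eps$ that uses $O(s/(j\rho^2)+1/(\eps^2\rho^2))$ samples and runs in time $n^{O(j^2)}$ times a polynomial. Under Gap-ETH the exponent $j^2$ is optimal, even for properties whose optimal non-replicable tester is efficient. The same tradeoff holds for expected sample complexity.

We also show that, in polynomial time, the exponent $2$ in the overhead can be lowered for all efficiently testable properties if and only if $\NP\subseteq\BPP$. Thus replicability can create a computational--statistical gap in a testing problem that had none.
\end{abstract}

\section{Introduction}

A hypothesis tester must answer correctly when the data come from the null or from the alternative. On any other distribution it is unconstrained, and two analysts who follow the same protocol may reach opposite conclusions. Impagliazzo, Lei, Pitassi and Sorrell proposed to rule this out for every distribution.

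\begin{definition}[Replicability \cite{ILPS}]
An algorithm $\A$ with random seed $r$ is \emph{$\rho$-replicable} if, for every distribution $p$, independent i.i.d.\ samples $X,X'$ from $p$ satisfy $\Pr_{X,X',r}[\A(X;r)\ne\A(X';r)]\le\rho$.
\end{definition}

There is a generic way to meet this definition. Run an ordinary $s$-sample tester on many batches, and pass the verdicts to a replicable coin tester \cite{ILPS,HIKLY}. With the optimal coin tester of Aamand, Aliakbarpour, Chen, Narayanan and Silwal \cite{AACNS}, this \emph{coin reduction} is efficient and uses $O(s/\rho^2)$ samples in the worst case and $O(s/\rho)$ in expectation.

Testers designed for a single problem do better. Liu and Ye \cite{LY} test uniformity with $\tilde O(\sqrt n/(\eps^2\rho)+1/(\eps^2\rho^2))$ samples, which is nearly optimal \cite{AACNS,DGKLY}. For closeness and independence, too, the factor $1/\rho^2$ multiplies only the coin term $1/\eps^2$ \cite{AACNS,DGKLY}. All of these testers run in polynomial time. This raises a question about the reduction itself.
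\begin{center}
\emph{Can the coin reduction be beaten for every property, and at what computational price?}
\end{center}

\subsection{Our Contributions}

We determine the tradeoff between samples and time; see Table~\ref{tab}. Throughout, an \emph{$\eps$-tester} for a set $\PP$ of distributions on $[n]$ accepts members of $\PP$ and rejects distributions at total variation distance at least $\eps$ from $\PP$, each with probability at least $2/3$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
\textbf{Time} & \textbf{Prior Bounds} \cite{AACNS} & \textbf{Our Results}\\ \hline
Polynomial & $O(s/\rho^2)$, $\tilde\Omega(s/\rho)$ (D) & $\Omega(s^{0.99}/\rho^2)$ (D)$^{*}$\\ \hline
$n^{\Theta(j^2)}$ & $O(s/\rho^2)$ (D), $O(s/\rho)$ (E) & $\Theta(s/(j\rho^2))$ (D)$^{**}$, $\Theta(s/(j\rho))$ (E)$^{**}$\\ \hline
Unbounded & $O(s/\rho^2)$, $\tilde\Omega(s/\rho)$ (D) & $O(s\sqrt{\log n}/\rho)$ (D)
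\end{tabular}
\caption{Replicable sample complexity of the hardest properties that are efficiently testable with $s$ samples, omitting the additive coin term. (D) is worst-case and (E) is expected sample complexity. Our upper bounds double the distance parameter, and our lower bounds allow this. The lower bounds assume $\NP\not\subseteq\BPP$ ($^*$) or Gap-ETH ($^{**}$).}
\label{tab}
\end{table}

\paragraph{Contribution 1: Trading Time for Samples.}
Our transformation uses the given tester as a black box and assumes nothing about the property. In particular, the property need not be symmetric.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $n\ge2$, $\eps\le1/2$ and $\rho\le1/4$. Suppose that $\PP$ has an $\eps$-tester with $s$ samples and running time $T$. For every integer $1\le j\le1/(\rho\sqrt{\ln n})$, it has a $\rho$-replicable $2\eps$-tester that runs in time $n^{O(j^2)}\operatorname{poly}(T,1/\rho)$ and uses
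\[
O\Big(\frac{s}{j\rho^2}+\frac1{\eps^2\rho^2}\Big)
\]
samples in the worst case. If $j^2\ln n\ln(1/\rho)\le1/\rho$, there is also such a tester that uses $O\big(\frac{s}{j\rho}+\frac1{\eps^2\rho}\big)$ samples in expectation.
\end{theorem}

The largest $j$ gives $O(s\sqrt{\log n}/\rho+1/(\eps^2\rho^2))$ samples. By the lower bound for uniformity, no amount of time improves this in general by more than logarithmic factors.

\paragraph{Contribution 2: A Matching Computational Lower Bound.}
Our hard properties are indexed by an integer $\ell$. Call a function $j=j(\ell)$ with positive integer values \emph{admissible} if it is computable in time $\operatorname{poly}(\ell)$, $j(\ell)\le2^{\ell/4}$, and $j(\ell)\le j(\ell+1)\le2j(\ell)$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\eps>0$ be a sufficiently small constant and let $j$ be admissible. There are properties $\PP_\ell$ on domains of size $n=2^{\Theta(\ell)}$, and numbers $s=n^{\Theta(1)}$ with $s/j\ge2^{\ell/2}$, such that:
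\begin{enumerate}
\item $\PP_\ell$ has a $\operatorname{poly}(n)$-time $\eps$-tester with $O(s)$ samples, and every $2\eps$-tester needs $\Omega(s)$ samples.
\item Let $\A$ be an algorithm that, for all large $\ell$ and some $\rho=\rho(\ell)\le0.01$, is a $\rho$-replicable $2\eps$-tester for $\PP_\ell$. Suppose it uses at most $10^{-6}s/(j\rho^2)$ samples in the worst case, or at most $10^{-6}s/(j\rho)$ in expectation.
\begin{enumerate}
\item Under Gap-ETH, $\A$ takes time $n^{\Omega(j^2)}$ for infinitely many $\ell$.
\item If $j=2^{\lfloor\ell/d\rfloor}$ for a constant integer $d\ge4$ and $\A$ takes time $\operatorname{poly}(n)$, then $\NP\subseteq\BPP$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The theorem applies to all algorithms, black-box or not. For an example, take $\rho=1/s$ and $d$ large. The property is testable efficiently with $\Theta(s)$ samples and replicably with $\tilde O(s^2)$ samples. Doing both at once takes $\Omega(s^{2.99})$ samples unless $\NP\subseteq\BPP$.

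\paragraph{Contribution 3: An Equivalence in Polynomial Time.}
A complexity assumption is unavoidable, and we identify it exactly.

\begin{theorem}[Equivalence]\label{thm:equiv}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\NP\subseteq\BPP$.
\item[(ii)] For every constant $\eps$, every family of properties with $\operatorname{poly}(n)$-time $\eps$-testers on $s$ samples has $\rho$-replicable $2\eps$-testers with time $\operatorname{poly}(n,1/\rho)$ and $O(s\sqrt{\log n}/\rho+1/\rho^2)$ samples.
\item[(iii)] For some constant $\alpha>0$, statement (ii) holds with $n^{o(1)}(s/\rho^{2-\alpha}+1/\rho^2)$ samples.
\end{enumerate}
\end{theorem}

Our hard properties are constructed for the purpose. We leave open whether a classical property has such a gap.

\paragraph{Related Work.}
Bun et al.\ \cite{BGH} separate efficient replicability from efficient privacy under a cryptographic assumption, and Kalavasis et al.\ \cite{KKVZ} compare it with other models of efficient learning. Those results concern whether an efficient algorithm exists. In testing, the coin reduction always preserves efficiency, so the question is how many samples an efficient algorithm needs. Diakonikolas et al.\ \cite{DGKLY} observed that the known replicable bounds match the high-probability bounds at $\log(1/\delta)=1/\rho^2$, which points toward our use of exponential moments. Hiding a witness in a low-weight part of the input is an idea of Decatur, Goldreich and Ron \cite{DGR} in learning and of Fischer and Fortnow \cite{FF} in tolerant testing. Chiesa and Gur \cite{CG} study distribution testers that are given a proof.

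\section{Technical Overview}

\subsection{Lower Bounds via Hidden Witnesses}

The chaining argument of \cite{AACNS} implies that a $\rho$-replicable tester with $m$ samples barely reacts when a part of the distribution of mass about $1/(\rho^2m)$ is removed. For $m=s/(j\rho^2)$ this mass is $j/s$, and the original tester would have seen $j$ samples from that part. The replicable tester must therefore make up for $j$ missing samples.

By the birthday paradox, $j$ samples can verify a witness that is spread over $j^2$ symbols, as in the protocols of Chen and Drucker \cite{CD} and of Aaronson, Impagliazzo and Moshkovitz \cite{AIM}. We encode a formula with about $j^2\log n$ clauses in the bulk of the distribution, and a satisfying assignment in a part of mass $j/s$. An ordinary tester only verifies the assignment. A replicable tester must accept without it, and so must decide satisfiability.

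\subsection{Upper Bounds via Guessing the Missing Part}

The algorithm shows that this is the only obstacle. It cannot simply guess the $j$ missing samples, because the original tester is sound only on i.i.d.\ inputs. Instead it guesses a \emph{distribution} for them, which we call a hint. Hints supported on $j^2$ symbols suffice, and there are $n^{O(j^2)}$ of them.

For each hint we average the tester over subsamples of a batch that is $L\approx j\log n$ times larger than it needs. Hoeffding's bound for such averages gives failure probability $e^{-\Omega(L)}$, which is too weak for a union bound over hints. However, every distribution near a $2\eps$-far distribution is also rejected. A de Finetti argument turns this into the bound $e^{-\Omega(j^2\log n)}$ that we need.

Finally, we smooth the best hint's score by a soft maximum and then a soft minimum over random erasures of the data. The result has variance $O(1/(j^2\log n))$ under \emph{every} distribution. This is $j$ times smaller than the bound obtained by averaging verdicts on the same number of samples. Random thresholding finishes the proof.

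\section{Preliminaries}

\subsection{Definitions}

A distribution is \emph{$\eps$-far} if its total variation distance from every member of $\PP$ is at least $\eps$. Algorithms are uniform and randomized, and drawing a sample costs at least one step. Bounds on expected sample complexity must hold under every distribution. Arithmetic and random choices use polynomially many bits of precision, and the slack in our constants absorbs the rounding errors.

In \emph{$\gamma$-Gap-3SAT} we are given a 3CNF formula with $M$ clauses. We must distinguish the case where it is satisfiable from the case where every assignment violates at least $\gamma M$ clauses. This is $\NP$-hard for some $\gamma>0$ \cite{ALMSS}. Randomized \emph{Gap-ETH} \cite{Dinur,MR} asserts that, for some $\gamma,c>0$, it has no bounded-error algorithm with time $O(2^{cM})$.

\subsection{Entropy and Concentration Inequalities}

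We use the chain rule for relative entropy, Pinsker's inequality $2\tv(\nu,\mu)^2\le\KL(\nu\|\mu)$, the bounds $\sum_x(\sqrt{\nu(x)}-\sqrt{\mu(x)})^2\le\KL(\nu\|\mu)\le\chi^2(\nu\|\mu)$, and the Gibbs variational principle
\begin{equation}\label{eq:gibbs}
\ln\E_\mu e^F=\max_\nu\{\E_\nu F-\KL(\nu\|\mu)\},\qquad\text{attained at }\nu\propto e^F\mu .
\end{equation}
The Efron--Stein inequality states that $\Var F\le\sum_i\E(F-F_i)^2$ whenever $F$ is a function of independent variables and each $F_i$ is a function of all but the $i$th.

\begin{proposition}[Stam \cite{Stam}]\label{prop:stam}
Draw $k$ balls from an urn with $R$ balls of $c$ colors. The relative entropy of the color sequence drawn without replacement, with respect to that drawn with replacement, is at most $\frac{(c-1)k(k-1)}{2(R-1)(R-k+1)}$.
\end{proposition}

\subsection{Known Testers}

At constant distance and constant error, identity to a known distribution on $k$ points is testable in polynomial time with $O(\sqrt k)$ samples \cite{ADK}. Uniformity requires $\Omega(\sqrt k)$ samples \cite{Pan}.

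\begin{proposition}[{\cite[Section 6.2]{AACNS}}]\label{prop:seq}
Suppose a statistic in $[0,1]$ has variance at most $v$ under every distribution, mean at least $0.59$ under the null, and mean at most $0.41$ under the alternative. Then there is an efficient $\rho$-replicable tester with error at most $\rho$ that uses $O(\log(1/\rho)+v/\rho)$ independent copies of the statistic in expectation, and $\operatorname{poly}(1/\rho)$ in the worst case.
\end{proposition}

This is the size-invariant estimator of \cite{AACNS}, applied to averages of copies with $t_k=2^{-k}$. Its analysis shows that each run returns, with probability $1-O(\rho)$, an answer determined by the distribution and the random threshold. So it also applies to randomized statistics whose coins are shared between runs.

\section{Trading Time for Samples}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. Until Section~\ref{sec:together}, assume that $j\le s\eps^2$, and set
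\[
b=\lceil\ln(n+1)\rceil,\quad \lambda=j^2b,\quad \Lambda=30\lambda,\quad t=50s,\quad L=40jb,\quad m=2Lt,\quad R=2jt .
\]

\subsection{The Statistic}

Add a \emph{blank} symbol to the domain, and let $\Gamma=[n]\cup\{\bot\}$. For $x\in\Gamma^m$ and $\sigma\in\{0,1\}^m$, let $x^\sigma$ be $x$ with a blank at every position $i$ where $\sigma_i=0$. The notation $\E_\sigma$ refers to uniform $\sigma$. For a distribution $p$ on $[n]$, let $p_\theta=\theta p+(1-\theta)\delta_\bot$. One uniform erasure turns $p^{\otimes m}$ into $p_{1/2}^{\otimes m}$, and a second gives $p_{1/4}^{\otimes m}$.

For $y\in\Gamma^t$, let $g(y)$ be the probability that the given tester accepts the first $s$ non-blank symbols of $y$. Set $g(y)=0$ if there are fewer than $s$. Write $a(q)=\E_{q^{\otimes t}}g$.

\begin{lemma}\label{lem:blank}
If $p\in\PP$, then $a(p_{1/4})\ge0.66$. If $p$ is $2\eps$-far and $\tv(q,p_{1/4})\le\eps/4$, then $a(q)\le1/3$.
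\end{lemma}

\begin{proof}
A Chernoff bound gives $\Pr[\mathrm{Bin}(t,1/4)<s]\le e^{-5}$, which proves the first claim. For the second, we may assume $q([n])>0$. The non-blank symbols are i.i.d.\ from $\bar q=q(\cdot\mid[n])$, and
\[
\tfrac14\|\bar q-p\|_1\le\big|\tfrac14-q([n])\big|+\big\|q([n])\bar q-\tfrac14p\big\|_1=\|q-p_{1/4}\|_1 .
\]
Hence $\tv(\bar q,p)\le\eps$, and $\bar q$ is $\eps$-far.
\end{proof}

A \emph{hint} is a string $v\in\Gamma^{j^2}$. Its \emph{urn} contains the $j^2$ symbols of $v$ and $R-j^2$ further blanks. Let $g_v(y)$ be the expected value of $g$ after each blank of $y$ is replaced by an independent draw from this urn. For $h:\Gamma^t\to[0,1]$ and $y\in\Gamma^m$, let $U_h(y)$ be the average of $h(y_{i_1},\dots,y_{i_t})$ over all sequences of distinct indices. We define three functions from $\Gamma^m$ to $[0,1]$:
\begin{equation}\label{eq:stat}
U(y)=\max_vU_{g_v}(y),\qquad
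W(y)=\frac1\Lambda\ln\E_\sigma e^{\Lambda U(y^\sigma)},\qquad
Z(x)=-\frac1\lambda\ln\E_\sigma e^{-\lambda W(x^\sigma)} .
\end{equation}
Below, $X\sim p^{\otimes m}$. We show that $Z(X)$ has an expectation gap and small variance.

\subsection{Expectation under the Alternative}

The next lemma bounds the exponential moment of $U_h$ with variance proxy $O(1/L^2)$ in place of the usual $O(1/L)$. In exchange, the mean is replaced by its maximum over a neighborhood. The conditioning step comes from information-theoretic proofs of de Finetti's theorem \cite{BH,BGK}. Blanc and Valiant \cite{BV} use subsampling in a similar spirit.

\begin{lemma}\label{lem:mgf}
Let $h:\Gamma^t\to[0,1]$, and suppose that $\E_{\tilde q^{\otimes t}}h\le1/3$ whenever $\tv(\tilde q,q)\le\beta$. If $\Lambda\le Lt\beta^2$, then
\[
\ln\E_{q^{\otimes m}}e^{\Lambda U_h}\le\frac\Lambda3+\frac{\Lambda^2}{4L^2}.
\]
\end{lemma}

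\begin{proof}
Let $Y\sim\nu\propto e^{\Lambda U_h}q^{\otimes m}$ and $D=\KL(\nu\|q^{\otimes m})$. By \eqref{eq:gibbs}, the left side equals $\Lambda\E U_h(Y)-D$. The law $\nu$ is exchangeable. Let $\nu_i$ be the conditional law of $Y_i$ given $Y_{<i}$, and put
\[
d_i=\E\,\KL(\nu_i\|q)=-H(Y_i\mid Y_{<i})-\E\ln q(Y_1).
\]
These numbers are nonnegative and sum to $D$. They are nondecreasing, by exchangeability and because conditioning reduces entropy. Hence $d_{Lt+1}\le D/(Lt)$. By telescoping, some $i\in\{1,t+1,\dots,(L-1)t+1\}$ satisfies $d_{i+t}-d_i\le D/(L^2t)$.

Given $Y_{<i}$, each of $Y_i,\dots,Y_{i+t-1}$ has law $\nu_i$. The expected relative entropy of their conditional joint law with respect to $\nu_i^{\otimes t}$ is therefore
\[
tH(Y_i\mid Y_{<i})-\sum_{k=0}^{t-1}H(Y_{i+k}\mid Y_{<i+k})=\sum_{k=0}^{t-1}(d_{i+k}-d_i)\le\frac D{L^2}.
\]
Also, Pinsker's and Markov's inequalities give $\Pr[\tv(\nu_i,q)>\beta]\le d_i/(2\beta^2)\le D/(2\Lambda)$. Using exchangeability, Pinsker's inequality and Jensen's inequality, we obtain
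\[
\E U_h(Y)=\E h(Y_i,\dots,Y_{i+t-1})\le\frac13+\frac D{2\Lambda}+\frac{\sqrt{D/2}}L .
\]
With $z=\sqrt{D/2}$, this gives $\Lambda\E U_h(Y)-D\le\Lambda/3+\Lambda z/L-z^2\le\Lambda/3+\Lambda^2/(4L^2)$.
\end{proof}

\begin{lemma}\label{lem:sound}
If $p$ is $2\eps$-far, then $\E Z(X)\le0.4$.
\end{lemma}

\begin{proof}
Replacing blanks by draws from a hint's urn moves a distribution on $\Gamma$ by at most $j^2/R=j/(100s)\le\eps/8$ in total variation. By Lemma~\ref{lem:blank}, each $g_v$ satisfies the hypothesis of Lemma~\ref{lem:mgf} with $q=p_{1/4}$ and $\beta=\eps/8$. Moreover, $Lt\beta^2=31.25\,jb\,s\eps^2\ge\Lambda$. There are $(n+1)^{j^2}\le e^\lambda$ hints. Applying Jensen's inequality twice and bounding the maximum by a sum, we get
\[
\E Z(X)\le\E\,\E_\sigma W(X^\sigma)\le\frac1\Lambda\ln\E_{q^{\otimes m}}e^{\Lambda U}\le\frac\lambda\Lambda+\frac13+\frac\Lambda{4L^2}\le0.4 .\qedhere
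\]
\end{proof}

\subsection{Expectation under the Null}

The soft minimum in $Z$ tilts the data away from a product distribution. We first undo any such tilt by erasing symbols and inserting a few, through a sequential coupling in the style of Marton \cite{Marton}. We then show that a hint can imitate the insertions.

\begin{lemma}[Repair]\label{lem:repair}
Let $\mu=p_{1/2}$, and let $\nu$ be a law on $\Gamma^m$ with $D=\KL(\nu\|\mu^{\otimes m})<\infty$. There is a joint law of $Y\sim\nu$, $\sigma\in\{0,1\}^m$ and $Y^+\sim p_{1/4}^{\otimes m}$ such that $Y^+$ is obtained from $Y^\sigma$ by filling $B$ blanks, and
\[
\E B\le D,\qquad \E\,\KL\big(\mathrm{Law}(\sigma\mid Y)\,\big\|\,\mathrm{Unif}\big)\le6D .
\]
\end{lemma}

\begin{proof}
Let $\nu_i$ be the conditional law of $Y_i$ given $Y_{<i}$. For $x$ in the support of $p$, put $r_i(x)=\nu_i(x)/\mu(x)$. Given $Y$, draw the bits $\sigma_i$ independently, with mean $\kappa_i(Y_i)$, where
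\[
\kappa_i(x)=\min\{1,1/(2r_i(x))\},\qquad\kappa_i(\bot)=1/2 .
\]
Given $Y_{<i}$, the symbol $Y_i^\sigma$ equals $x$ with probability $\min\{\nu_i(x),p(x)/4\}$. This falls short of $p(x)/4$ by $\Delta_i(x)=\mu(x)(\frac12-r_i(x))_+$. So $Y^\sigma_i$ is blank with probability $\frac34+\|\Delta_i\|_1$. When it is blank, fill it with $x$ with probability $\Delta_i(x)/(\frac34+\|\Delta_i\|_1)$, and otherwise leave it blank. Given all variables with index less than $i$, the resulting symbol $Y_i^+$ has law $p_{1/4}$. Hence $Y^+\sim p_{1/4}^{\otimes m}$.

Given $Y_{<i}$, position $i$ contributes $\|\Delta_i\|_1$ to $\E B$. Since $\KL\le\chi^2$, it contributes at most $\sum_x\nu_i(x)(2\kappa_i(x)-1)^2$ to the relative entropy. For $r\ge0$ we have
\[
(\tfrac12-r)_+\le(1-\sqrt r)^2,\qquad r\,(\min\{2,1/r\}-1)^2\le6(1-\sqrt r)^2 .
\]
The first holds because $(1-\sqrt r)^2-(\frac12-r)=2(\sqrt r-\frac12)^2$. In the second, the left side is $(1-\sqrt r)^2(1+r^{-1/2})^2$ for $r\ge\frac12$, and it is $r<6(1-2^{-1/2})^2$ for $r<\frac12$. Now $\sum_x\mu(x)(1-\sqrt{r_i(x)})^2\le\KL(\nu_i\|\mu)$, and the chain rule gives both bounds.
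\end{proof}

\begin{lemma}[Small hints suffice]\label{lem:hint}
Suppose that $y\in\Gamma^m$ has at least $m/2$ blanks, and that $y^+$ is obtained by filling $B$ of them. Then
\[
U(y)\ge U_g(y^+)-\sqrt{\frac B{160\lambda}}-\frac B{20\lambda}.
\]
\end{lemma}

\begin{proof}
Choose $R\le m/2$ of the blank positions of $y$ uniformly at random, and put the symbols of $y^+$ at those positions into an urn. The number $B'$ of non-blank symbols in the urn satisfies $\E B'\le2BR/m$. The value $U_g(y^+)$ is the expectation of $g$ in the following experiment: choose the urn, read $y$ at $t$ random distinct positions, and replace the $k\le t$ blanks that are read by draws from the urn \emph{without} replacement.

The urn has at most $B'+1$ colors, and $t\le R/2$. So the relative entropy in Proposition~\ref{prop:stam} is at most $B't^2/R^2$. Drawing \emph{with} replacement therefore changes the expectation by at most
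\[
\E\Big[\frac tR\sqrt{B'/2}\Big]\le t\sqrt{\frac B{mR}}=\sqrt{\frac B{160\lambda}} .
\]
If $B'\le j^2$, the urn is the urn of some hint, and the conditional expectation of $g$ is now at most $U(y)$. Finally, $\Pr[B'>j^2]\le2BR/(mj^2)=B/(20\lambda)$.
\end{proof}

\begin{lemma}\label{lem:complete}
If $p\in\PP$, then $\E Z(X)\ge0.6$.
\end{lemma}

\begin{proof}
Let $\mu=p_{1/2}$, $Y\sim\nu\propto e^{-\lambda W}\mu^{\otimes m}$ and $D=\KL(\nu\|\mu^{\otimes m})$. Jensen's inequality and \eqref{eq:gibbs} give
\[
\E Z(X)\ge-\frac1\lambda\ln\E_{\mu^{\otimes m}}e^{-\lambda W}=\E W(Y)+\frac D\lambda .
\]
Take $\sigma$ and $Y^+$ from Lemma~\ref{lem:repair}. Applying \eqref{eq:gibbs} to the definition of $W$, for each value of $Y$, gives $\E W(Y)\ge\E U(Y^\sigma)-6D/\Lambda$.

The string $Y^\sigma$ has at least as many blanks as $Y^+$. By Hoeffding's inequality, it has fewer than $m/2$ with probability at most $e^{-m/8}\le0.01$. Also $\E U_g(Y^+)=a(p_{1/4})\ge0.66$. Write $z=\sqrt{D/\lambda}$. Lemma~\ref{lem:hint} and $\E B\le D$ give
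\[
\E Z(X)\ge0.65-\frac z{\sqrt{160}}-\frac{z^2}{20}-\frac{z^2}5+z^2\ge0.65-\frac1{480}.\qedhere
\]
\end{proof}

\subsection{Variance under Every Distribution}

The following argument adapts the entropic proof of Chang's inequality \cite{IMR}.

\begin{lemma}\label{lem:var}
For every $p$, we have $\Var Z(X)\le3/\lambda$.
\end{lemma}

\begin{proof}
Fix $x$, and let $x^{-i}$ be $x$ with position $i$ made blank. Let $G$ be the law on $\{0,1\}^m$ proportional to $e^{-\lambda W(x^\sigma)}$, and put $u_i=2G(\sigma_i=0)$. The definition of $Z$ gives
\[
u_i=e^{-\lambda Z(x^{-i})}/e^{-\lambda Z(x)} .
\]
Keeping only the terms with $\sigma_i=0$ in the definition of $W$ shows that $e^{\Lambda W(y)}\ge\frac12e^{\Lambda W(y^{-i})}$ for all $y$. Equivalently, $e^{-\lambda W(y)}\le2^{1/30}e^{-\lambda W(y^{-i})}$. Averaging over $y=x^\sigma$ gives $u_i\ge2^{-1/30}$, and hence $(\ln u_i)^2\le\frac32(u_i-1)^2$.

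Let $G_i$ be the $i$th marginal of $G$. By Pinsker's inequality and the subadditivity of entropy,
\[
\sum_i(u_i-1)^2\le2\sum_i\KL(G_i\|\mathrm{Unif})\le2\,\KL(G\|\mathrm{Unif})\le2\lambda ,
\]
where the last step holds because the density of $G$ is at most $e^\lambda$. Thus $\sum_i(Z(x)-Z(x^{-i}))^2\le3/\lambda$ for every $x$. The Efron--Stein inequality completes the proof.
\end{proof}

\subsection{The Tester}\label{sec:together}

\begin{lemma}\label{lem:compute}
In time $n^{O(j^2)}\operatorname{poly}(T)$, a randomized algorithm outputs $\hat Z(x)\in[0,1]$ with $\E(\hat Z(x)-Z(x))^2\le10^{-4}/\lambda$ for every $x$.
\end{lemma}

\begin{proof}
Let $\xi=1/(1000\lambda)$ and $Q=\lceil e^{C\lambda}\rceil$ for a large constant $C$. Enumerate the hints. Replace each of the three nested expectations in \eqref{eq:stat}, namely those defining $U_{g_v}$, $W$ and $Z$, by an average over $Q$ independent draws. This takes at most $Q^3e^\lambda=n^{O(j^2)}$ runs of the tester.

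There are at most $3Q^2e^\lambda$ averages. Consider each with its inner values computed exactly, and multiply the outermost by $e^\lambda$. Its terms then lie in $[0,1]$ at the innermost level and in $[1,e^\Lambda]$ at the other two. By Hoeffding's inequality, it has error more than $\xi$ with probability at most $2\exp(-2Q\xi^2e^{-2\Lambda})$. For large $C$, all errors are at most $\xi$ except with probability $\xi^2$. The logarithm is $1$-Lipschitz on $[1,\infty)$, and maxima, soft maxima and soft minima are $1$-Lipschitz in the supremum norm. So the total error is then at most $3\xi$, and the mean squared error is at most $10\xi^2$.
\end{proof}

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1: Replicable Tester with Savings $j$}
\begin{enumerate}
\item Draw $K=\lceil2500/(\lambda\rho^2)\rceil$ batches of $m$ samples each.
\item Compute $\hat Z$ on each batch with independent coins, and let $\bar Z$ be the average.
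\item Draw $\tau$ uniformly from $[0.45,0.55]$. Accept if and only if $\bar Z\ge\tau$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $s\eps^2<1$, the coin reduction meets both bounds. Otherwise replace $j$ by $\min\{j,\lfloor s\eps^2\rfloor\}$, which increases $s/j$ by at most $2/\eps^2$. We may now assume $j\le s\eps^2$. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}--\ref{lem:compute}, the mean of $\hat Z$ is at least $0.59$ on $\PP$ and at most $0.41$ on $2\eps$-far distributions. Its variance is always at most $4/\lambda$, so $\Var\bar Z\le\rho^2/625$.

\paragraph{Correctness.} By Chebyshev's inequality, Algorithm 1 errs with probability at most $\rho^2/(625\cdot0.04^2)=\rho^2$.

\paragraph{Replicability.} Two runs disagree only if $\tau$ lies between their averages $\bar Z$ and $\bar Z'$. This has probability at most $10\,\E|\bar Z-\bar Z'|\le20\,\E|\bar Z-\E\bar Z|\le0.8\rho$. The triangle inequality used here is valid even though the runs share their coins.

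\paragraph{Sample Complexity and Time.} We have $m/\lambda=4000s/j$ and $\lambda=O(1/\rho^2)$, so $Km=O(s/(j\rho^2))$. For the bound in expectation, apply Proposition~\ref{prop:seq} to $\hat Z$ with $v=4/\lambda$. In that case $\log(1/\rho)=O(1/(\lambda\rho))$, so the expected number of samples is $O(m/(\lambda\rho))=O(s/(j\rho))$. Both testers evaluate $\hat Z$ at most $\operatorname{poly}(1/\rho)$ times.
\end{proof}

\section{Computational Lower Bounds via Chaining}

In this section we prove Theorem~\ref{thm:lower}. We begin with a version of the chaining lemma of \cite[Section 5]{AACNS}.

\begin{lemma}[Removing a light part]\label{lem:chain}
Let $\rho\le1/24$, and let $\A$ be a $\rho$-replicable algorithm with binary output and $m\le10^{-5}/(\eta\rho^2)$ samples. If $u$ and $w$ have disjoint supports, then the acceptance probabilities of $\A$ on $u$ and on $(1-\eta)u+\eta w$ differ by at most $1/6$.
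\end{lemma}

\begin{proof}
Let $f(x)=\Pr_r[\A(x;r)\text{ accepts}]$ and $F(p)=\E_{p^{\otimes m}}f$. Replicability gives $\E|f(X)-F(p)|\le\E|f(X)-f(X')|\le\rho$ for every $p$. Suppose that $\tv(p^{\otimes m},q^{\otimes m})\le1/2$. Integrate $|F(p)-F(q)|\le|f-F(p)|+|f-F(q)|$ against the measure $\min\{p^{\otimes m},q^{\otimes m}\}$, whose mass is at least $1/2$. This gives $|F(p)-F(q)|\le4\rho$.

Let $K=\lfloor1/(24\rho)\rfloor\ge1/(48\rho)$ and $\theta=\arcsin\sqrt\eta$, so that $\theta^2\le2.5\eta$. For $0\le i\le K$, define $q_i=\cos^2(i\theta/K)\,u+\sin^2(i\theta/K)\,w$. Consecutive distributions have Hellinger affinity $\cos(\theta/K)$, so
\[
\tv(q_{i-1}^{\otimes m},q_i^{\otimes m})^2\le1-\cos^{2m}(\theta/K)\le m\theta^2/K^2\le1/4 .
\]
Hence $|F(q_0)-F(q_K)|\le4\rho K\le1/6$.
\end{proof}

\subsection{Verifying a Witness from Samples}

Let $k=j^2$ and $M=k\ell$. A \emph{formula} $\varphi=(C_1,\dots,C_M)$ is a list of triples of literals on $3M$ fixed variables. Divide it into $k$ blocks of $\ell$ clauses. A string $c\in[3]^M$ selects one literal from each clause. Call $c$ \emph{consistent} if it never selects both a literal and its negation. A consistent $c$ exists exactly when $\varphi$ is satisfiable.

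Let $\Sigma=[k]\times[3]^\ell$. A symbol of $\Sigma$ names a block and selects one literal from each clause of that block. Let $w_c$ be the uniform distribution on the $k$ symbols that agree with $c$.

\begin{lemma}[Birthday verifier]\label{lem:verify}
For every constant $\gamma\in(0,1)$, there is a polynomial-time verifier that takes $\varphi$ and $O(j)$ samples from a distribution $w$ on $\Sigma$, with the following guarantees. It accepts with probability at least $0.95$ if $w=w_c$ for a consistent $c$. It rejects \emph{every} $w$ with probability at least $0.95$ if every assignment violates at least $\gamma M$ clauses.
\end{lemma}

\begin{proof}
The verifier tests whether the block index is uniform on $[k]$, with distance $\gamma/4$ and error $0.05$. It then draws two lists of $h=\lceil2000j/\gamma\rceil$ fresh symbols, and rejects if they select a literal and its negation. The first guarantee is immediate.

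For the second, we may assume that the block index is within $\gamma/4$ of uniform. Call a block \emph{heavy} if its mass is at least $1/(2k)$. At most $\gamma k/2$ blocks are not heavy. In each clause of a heavy block, fix a \emph{popular} literal that is selected with conditional probability at least $1/3$. Form a graph on the heavy blocks, with loops allowed, by joining two blocks if they contain complementary popular literals. Let $\mathcal M$ be a maximal set of vertex-disjoint edges. The popular literals in the heavy blocks that $\mathcal M$ does not cover can all be made true at once. Therefore $\gamma k/2+2|\mathcal M|\ge\gamma k$, that is, $|\mathcal M|\ge\gamma k/4$.

Each edge $e\in\mathcal M$ gives two events $A_e$ and $B_e$ for a sample: that it names the first (respectively, second) endpoint of $e$ and selects the corresponding literal. Both have probability at least $q=1/(6k)$. Thin them with auxiliary coins so that both have probability exactly $q$. The events $A_e$ are pairwise disjoint, as are the events $B_e$.

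Let $S$ count the pairs of samples, one from each list, such that for some $e$ the first lies in $A_e$ and the second in $B_e$. The verifier rejects if $S>0$. We have $\E S=h^2|\mathcal M|q^2\ge\gamma h^2/(144k)$. Two pairs are independent unless they share a sample, so $\Var S\le\E S+2h^3|\mathcal M|q^3=(1+2hq)\,\E S$. Chebyshev's inequality gives
\[
\Pr[S=0]\le\frac{144k}{\gamma h^2}+\frac{48}{\gamma h}\le0.05 .\qedhere
\]
\end{proof}

\subsection{The Hard Property}

Put $N=2^\ell$, $s=\lceil\sqrt{MN}\rceil$ and $\eta=j/s\le N^{-1/2}$. The domain is the disjoint union of $\Sigma$ and $[M]\times[N]\times\{\text{clauses}\}$. Since $M\le\ell\sqrt N$, its size is $n=2^{\Theta(\ell)}$. Let $u_\varphi$ be the uniform distribution on $\{(i,x,C_i):i\in[M],\,x\in[N]\}$, and define
\[
\PP_\ell=\{(1-\eta)u_\varphi+\eta w_c:\ \varphi\text{ is a formula and }c\text{ is consistent for }\varphi\}.
\]
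Note that $\tv(u_\varphi,u_\psi)$ is the fraction of positions at which $\varphi$ and $\psi$ differ.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume that $\ell$ is large, so that $\eta\le\eps/8$ and $M\log M\le s$.

\paragraph{An Efficient Tester.} The tester has three steps. Each uses fresh samples from the unknown distribution $p$.
\begin{enumerate}
\item Draw $O(M\log M)$ samples. For each $i\in[M]$, let $C_i$ be the clause in the first sample of the form $(i,\cdot,\cdot)$, and reject if there is none. This defines a formula $\varphi$.
\item Merge $\Sigma$ into one point $*$, and merge all other points outside the support of $u_\varphi$ into a second point. Test identity to $(1-\eta)u_\varphi+\eta\delta_*$ with distance $\eps/4$ and error $0.1$. This takes $O(s)$ samples.
\item Draw $O(s)$ samples, and run the verifier of Lemma~\ref{lem:verify}, with $\gamma=\eps/2$, on those that lie in $\Sigma$. Reject if there are too few.
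\end{enumerate}
If $p\in\PP_\ell$, then $p(\Sigma)=j/s$, and with suitable constants each step fails with probability at most $0.1$.

Now let $p$ be $\eps$-far, and fix the formula $\varphi$ found in Step 1. If every assignment violates at least $\eps M/2$ clauses, Step 3 rejects with probability at least $0.95$. Otherwise, take a best assignment and negate one literal in each clause that it violates. The new formula is satisfiable, so $u_\varphi$ is within $\eps/2+\eta$ of $\PP_\ell$. Hence $\tv(p,u_\varphi)\ge\eps/2-\eta$, and merging points outside the support of $u_\varphi$ does not change this distance. The distance in Step 2 is thus at least $\eps/2-2\eta\ge\eps/4$, and that step rejects with probability at least $0.9$.

\paragraph{Optimality of $s$.} Fix $\varphi$ and a consistent $c$. Given a distribution $q$ on $[M]\times[N]$, attach the clause $C_i$ to each sample $(i,x)$, and mix in $w_c$ with weight $\eta$. The result lies in $\PP_\ell$ if $q$ is uniform. By projecting away the clauses, we see that it is at distance at least $(1-\eta)\tv(q,\mathrm{Unif})$ from $\PP_\ell$. The uniformity lower bound gives $\Omega(\sqrt{MN})=\Omega(s)$. This proves item 1.

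\paragraph{Replicable Testers Decide Satisfiability.} Let $\A$ be as in item 2, and run it on $u_\varphi$. If every assignment violates at least $2\eps M$ clauses, then $\varphi$ differs from every satisfiable formula in at least $2\eps M$ positions. So $u_\varphi$ puts mass at least $2\eps$ outside the support of each member of $\PP_\ell$, and $\A$ accepts with probability at most $1/3$.

Suppose instead that $\varphi$ has a consistent $c$. As in \cite{HIKLY,AACNS}, let $\A'$ be $\A$ modified to reject once it asks for more than $10^{-6}/(\eta\rho^2)$ samples. By Markov's inequality, this happens with probability at most $\rho$ under every distribution. So $\A'$ is $3\rho$-replicable, and it accepts $(1-\eta)u_\varphi+\eta w_c$ with probability at least $2/3-\rho$. By Lemma~\ref{lem:chain} with parameter $3\rho$, it accepts $u_\varphi$ with probability at least $2/3-\rho-1/6\ge0.49$. The same then holds for $\A$.

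A sample from $u_\varphi$ can be generated in time $\operatorname{poly}(M)$. Hence a constant number of runs of $\A$ solve $2\eps$-Gap-3SAT on $M=M(\ell)$ clauses.

\paragraph{Running Time.} Take an instance of $4\eps$-Gap-3SAT with $M_0$ clauses, where $M_0$ is large. Let $\ell$ be least with $M(\ell)\ge M_0$. Admissibility gives $M(\ell)\le8M_0$. Repeat the clauses cyclically until there are $M(\ell)$ of them. Each appears at least $M(\ell)/(2M_0)$ times, so the gap remains at least $2\eps$.

Choose $\eps$ so that $4\eps$ is at most the gap in Gap-ETH, for (a), and in the PCP theorem, for (b). Since $n^{j^2}=2^{\Theta(M_0)}$, running time $n^{c'j^2}$ for all large $\ell$ contradicts Gap-ETH when $c'>0$ is a small enough constant. This proves (a). If $j=2^{\lfloor\ell/d\rfloor}$, then $n=\operatorname{poly}(M_0)$, which proves (b).
\end{proof}

\section{Replicable Testing in Polynomial Time}

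\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Statement (ii) implies (iii) with $\alpha=1$.

Assume (iii). Apply it to $\PP_\ell$ with $j=2^{\lfloor\ell/4\rfloor}$ and $\rho=N^{-\lceil1/\alpha\rceil}$. The resulting tester runs in time $\operatorname{poly}(n)$. Its sample size is at most
\[
n^{o(1)}\Big(\frac jN+\frac js\Big)\frac s{j\rho^2}\le n^{o(1)}N^{-1/2}\,\frac s{j\rho^2},
\]
which is below $10^{-6}s/(j\rho^2)$ for large $\ell$. Theorem~\ref{thm:lower} gives (i).

Assume (i). If $\rho\sqrt{\ln n}>1$, the coin reduction gives (ii). Otherwise use the tester of Theorem~\ref{thm:upper} with $j=\lfloor1/(\rho\sqrt{\ln n})\rfloor$. It suffices to meet the guarantee of Lemma~\ref{lem:compute} in polynomial time.

Stockmeyer's theorem \cite{Stock} relativizes. So if a nonnegative function on bit strings is computable in $\mathsf{FP}^{\PH}$, its average can be approximated within a factor $1\pm1/\mathrm{poly}$ in $\mathsf{FP}^{\PH}$. Apply this to the acceptance indicator to approximate $U_{g_v}$. Hints have polynomial length, so the maximum over $v$ is also in $\mathsf{FP}^{\PH}$. Apply the theorem twice more, to $e^{\Lambda U}$ and to $e^{\lambda(1-W)}$, using the approximations already obtained and rounding to polynomially many bits. The errors add as in Lemma~\ref{lem:compute}. Hence $Z$ can be approximated within $1/(1000\lambda)$ in $\mathsf{FP}^{\PH}$. Finally, $\NP\subseteq\BPP$ implies $\PH\subseteq\BPP$ \cite{Zachos}. This approximation is therefore computable in randomized polynomial time with exponentially small failure probability, which gives (ii).
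\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AACNS} A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Narayanan, S. Silwal. On the structure of replicable hypothesis testers. arXiv:2507.02842.
\bibitem{AIM} S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC 2014.
\bibitem{ADK} J. Acharya, C. Daskalakis, G. Kamath. Optimal testing for properties of distributions. NeurIPS 2015.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM, 1998.
\bibitem{BGK} M. Berta, L. Gavalakis, I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360.
\bibitem{BV} G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
\bibitem{BH} F. Brand\~ao, A. Harrow. Quantum de Finetti theorems under local measurements with applications. Comm. Math. Phys., 2017.
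\bibitem{BGH} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023.
\bibitem{CD} J. Chen, A. Drucker. Short multi-prover quantum proofs for SAT without entangled measurements. Preprint, 2010.
\bibitem{CG} A. Chiesa, T. Gur. Proofs of proximity for distribution testing. ITCS 2018.
\bibitem{DGR} S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. COLT 1997.
\bibitem{DGKLY} I. Diakonikolas, J. Gao, D. Kane, S. Liu, C. Ye. Replicable distribution testing. arXiv:2507.02814.
\bibitem{Dinur} I. Dinur. Mildly exponential reduction from gap-3SAT to polynomial-gap label-cover. ECCC, 2016.
\bibitem{FF} E. Fischer, L. Fortnow. Tolerant versus intolerant testing for Boolean properties. Theory of Computing, 2006.
\bibitem{HIKLY} M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. arXiv:2406.02628.
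\bibitem{ILPS} R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.
\bibitem{IMR} R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. SIAM J. Discrete Math., 2014.
\bibitem{KKVZ} A. Kalavasis, A. Karbasi, G. Velegkas, F. Zhou. On the computational landscape of replicable learning. arXiv:2405.15599.
\bibitem{LY} S. Liu, C. Ye. Replicable uniformity testing. arXiv:2410.10892.
\bibitem{MR} P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP 2017.
\bibitem{Marton} K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inform. Theory, 1986.
\bibitem{Pan} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inform. Theory, 2008.
\bibitem{Stam} A. J. Stam. Distance between sampling with and without replacement. Statistica Neerlandica, 1978.
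\bibitem{Stock} L. Stockmeyer. On approximation algorithms for \#P. SIAM J. Comput., 1985.
\bibitem{Zachos} S. Zachos. Probabilistic quantifiers and games. J. Comput. Syst. Sci., 1988.
\end{thebibliography}

\end{document}
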